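# A Square-Root Law for Action Advice in Constrained OCO with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic algorithms for Online Convex Optimization with memory rely on predictions of gradients at decisions that the learner has not yet made. We replace these predictions by suggested actions from an arbitrary black box, and show that the learner can do quadratically better than the black box. If the advice costs $\Delta$ more than the clairvoyant optimum, a deterministic algorithm has universal dynamic regret $\mathcal O(\sqrt{d(m+1)(1+P_T)\Delta})$. Here $d$ is the dimension, $m$ the memory length and $P_T$ the comparator's path length. The bound holds in every norm, does not depend on the horizon $T$, and needs neither smoothness nor knowledge of $\Delta$ or $P_T$. Combining the advice with a no-regret learner gives only $\min\{\Delta,\sqrt T\}$. A corresponding law holds for regret and cumulative violation under adversarial constraints with memory. In the $\ell_\infty$ norm, lower bounds match the regret up to a constant and the violation up to $\log T$. For stable linear systems, any controller within $\Delta$ of clairvoyance can be converted into one with regret $\tilde{\mathcal O}(\sqrt{1+\Delta})$ against the best linear controller.

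## 1 Introduction

In Online Convex Optimization with memory (OCO-M), the loss of round $t$ depends on the decisions $x_{t-m},\dots,x_t$ [3]. The model underlies non-stochastic control [4]. Its constrained version, COCO-M, adds adversarial constraints on the same window [1, 2]. Without side information, regret against comparators of path length $P_T$ grows as $\sqrt{(1+P_T)T}$.

Optimistic learning lowers this rate by predicting gradients. With memory, the relevant gradient for $x_t$ depends on $x_t,\dots,x_{t+m}$, so the learner must predict its own future behavior. Abdullah, Iosifidis, Elayoubi and Chahed [1] list the removal of this cyclic dependency as their first open question.

What an operator usually has is a controller, such as a planner fed with forecasts or a trained policy. Its natural error measure is the amount $\Delta$ by which its total cost exceeds the best cost in hindsight. Following the controller gives regret at most $\Delta$. Ignoring it gives $\sqrt T$. We show that the optimal rate is $\sqrt\Delta$. For example, a controller with $\Delta=T^{2/3}$ has a worse guarantee than gradient descent, yet it can be used to obtain regret $T^{1/3}$.

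**Prior Work.** Optimistic methods for memory measure the error of predicted gradients along the learner's trajectory [1, 2, 5]. Methods that combine black-box algorithms aim to match the better one [6, 7]. Gains beyond this are known for static regret without memory [11, 12]. Those arguments compare actions round by round. That comparison fails under memory, where even the clairvoyant trajectory can be suboptimal in most rounds. Appendix A gives a fuller account and credits the techniques we use.

**Contributions.**

- We prove the square-root law for universal dynamic regret in OCO-M (Theorem 1).
- We extend it to regret and cumulative constraint violation (CCV) in COCO-M (Theorem 2). Under Slater's condition, both the suboptimality and the violation of a single black box are reduced to square-root order (Corollary 1). Such a condition is unnecessary under delay but cannot be dropped under memory.
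- We prove lower bounds for both metrics (Theorem 3).
- We obtain optimistic COCO-M bounds from forecasts of the functions alone (Corollary 2), and a guarantee for black-box controllers (Corollary 3).

All proofs are in the appendices.

## 2 Background & Preliminaries

**Notation.** Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual $\|\cdot\|_*$. Write $v_{t-m}^t=(v_{t-m},\dots,v_t)$ and $a^+=\max\{a,0\}$. Every decision sequence is padded with $v_t=0$ for $t\le0$. The symbols $C,C_0,C_1$ denote absolute constants, and $C$ may change between lines.

**Protocol.** In round $t$ the learner receives advice $z_t\in\mathcal X$ and chooses $x_t\in\mathcal X$. It then observes the functions $f_t,g_t:\mathcal X^{m+1}\to\mathbb R$. Nothing is assumed about how the advice is produced.

**Metrics & Benchmarks.** For a sequence $v$, let
$$J_t(v)=\sum_{s=1}^t f_s(v_{s-m}^s),\qquad Q_t(v)=\sum_{s=1}^t g_s^+(v_{s-m}^s).$$
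The regret against a comparator $u$ is $\mathcal R_T(u)=J_T(x)-J_T(u)$, and its path length is $P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|$. The CCV is $Q_T(x)$. The feasible comparators form the set $\mathcal U_T=\{u:Q_T(u)=0\}$.

**Excess Cost.** We measure the advice by $\Delta_T(z)$, where
$$\Delta_t(v)=J_t(v)-\min_{w\in\mathcal X^t}J_t(w).$$
The function $\Delta_t$ is convex and nonnegative, and it is known after round $t$. For an interval $I$, we write $J_I$ and $\Delta_I$ for the same quantities in the *restarted* instance, which consists of the rounds in $I$ with zero padding before $I$.

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, contains $0$, and has diameter $D$.

**Assumption 2.** Each $f_t$ is jointly convex and satisfies $|f_t(a)-f_t(b)|\le G\max_j\|a_j-b_j\|$. The same holds for each $g_t$.

We put $\mu=(m+1)G$ and $\kappa=d$. If the norm is Euclidean and $T$ is known, all upper bounds also hold with $\kappa=\sqrt{d\ln(3T)}$. The algorithms are written in units where $D=\mu=1$, obtained by rescaling the norm and the functions.

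**Roadmap.** Section 3 treats OCO-M and Section 4 adds constraints. Section 5 gives the lower bounds and applications.

## 3 Dynamic OCO with Memory and Action Advice

Suppose that a learner $y$, which ignores the advice, guarantees
$$\Delta_T(y)\le(1+\theta)\Delta_T(u)+K/\theta. \tag{1}$$
Its regret contains the term $\theta\Delta_T(u)$, which may be linear in $T$. A small weight on the advice removes this term. By convexity,
$$\Delta_T\Big(\frac{y+\theta z}{1+\theta}\Big)\le\Delta_T(u)+\theta\,\Delta_T(z)+K/\theta. \tag{2}$$
The best $\theta$ then gives regret of order $\sqrt{K\Delta_T(z)}$.

The main task is to achieve (1) with $K$ of order $\kappa(1+P_T)$. Under memory, every move of the learner has a cost. Its total movement must therefore be charged to a $\theta$-fraction of the comparator's excess, even when the losses oscillate forever and this excess stays bounded.

**Base learner.** Let $F_t(x)=f_t(x,\dots,x)$ and $S_t(v)=\sum_{s=1}^t\|v_s-v_{s-1}\|$. Define the conjugate work function
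$$W_t(\rho,p)=\min_{v\in\mathcal X^t}\Big\{\sum_{s=1}^tF_s(v_s)+\rho S_t(v)-\langle p,v_t\rangle\Big\},\qquad W_0=0.$$
We randomize both the movement price $\rho$ and the terminal price $p$. Given $\theta\in(0,1]$, set $\varepsilon=\ln(1+\theta/3)$. The pair $(\rho,p)$ takes values in the cone $\mathcal K=\{\rho\ge\|p\|_*\}$ and has one of two distributions.

- For a general norm, its density on $\mathcal K$ is proportional to $e^{-\varepsilon\rho/3}$.
- In the Euclidean variant, $p\sim N(0,\sigma^2I)$ with $\sigma=(6/\varepsilon)\sqrt{2\ln(3T)}$. The gap $\rho-\|p\|$ is an independent exponential variable with mean $12/\varepsilon$.

Let $\Phi_t(c)=\mathbb E\,W_t(\rho+4,p+c)$. This function is concave and differentiable.

> **Algorithm 1: Lazy Perturbed Work Function** (parameter $\theta$)
>
> Set $s_0=0$. For $t=1,2,\dots$:
>
> 1. Output $y_t=s_{t-1}$ and observe $f_t$.
> 2. Choose $c_t\in\arg\max_{\|c\|_*\le2}\{\Phi_t(c)+\langle c,s_{t-1}\rangle\}$.
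> 3. Set $s_t=-\nabla\Phi_t(c_t)$.

The point $s_t$ is the mean endpoint of the perturbed optimal trajectories. The learner stays in place whenever some shift $c$ of norm at most $2$ allows it.

**Meta-learner.** We run one base learner for each scale of $P_T$. Hedge is applied to the running maximum of each expert's excess, and the advice is mixed in once more.

> **Algorithm 2: Meta-Algorithm** (budget $B\ge1$)
>
> Set $\eta=B^{-1/2}$ and $x^{(0)}=z$. For each $i\ge1$ with $\theta_i=2^i\sqrt{\kappa/B}\le1$, let $y^{(i)}$ be the output of Algorithm 1 with parameter $\theta_i$, and set $x^{(i)}=(y^{(i)}+\theta_iz)/(1+\theta_i)$. For $t=1,2,\dots$:
>
> 1. Set $w_{t,i}\propto2^{-i}\exp\big(-\eta\max_{0\le s<t}\Delta_s(x^{(i)})\big)$, where $\Delta_0=0$.
> 2. Form $\bar x_t=\sum_iw_{t,i}x_t^{(i)}$.
> 3. Play $x_t=(\bar x_t+7\eta z_t)/(1+7\eta)$.

The full algorithm works in epochs $k=0,1,\dots$ with budgets $B_k=4^{k+2}$. In epoch $0$ it follows the advice. In epoch $k\ge1$ it runs Algorithm 2 with budget $B_k$ on the restarted instance. Epoch $k$ ends after the first round in which $\Delta_I(z)>B_k-3$, where $I$ is the epoch so far.

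**Theorem 1 (Square-root law).** *Let $\Delta=\Delta_T(z)$. For every $u\in\mathcal X^T$, the algorithm guarantees*
$$\mathcal R_T(u)\le C\min\Big\{\Delta,\ \sqrt{\kappa\mu(D+P_T)\Delta}\Big\}.$$
*It also guarantees $J_T(x)\le J_T(z)+C\sqrt{\mu D\Delta}$.*

*Proof outline.* A dual solution of the offline problem rewrites each $F_t$ as a nonnegative convex function plus a telescoping linear term. The learner does not know this solution. Its entries have dual norm at most $1$, however, so the shifts in Algorithm 1 absorb them. Stability of the perturbation then gives (1). A similar inequality holds for the meta-learner, and (2) is applied at both levels. See Appendix B.

**Discussion.** Only the total excess of the advice matters. Its errors may be concentrated or spread over all rounds, and its actions may be far from the optimal ones. The comparator may itself have excess linear in $T$.

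The bound of [1] is dimension-free and depends on squared gradient errors, so the two results are not comparable term by term. Theorem 3 shows that a dimension factor is necessary for action advice. Any other online learner can be added to Algorithm 2 as one more expert with constant prior weight. Its guarantee is then retained up to $C\sqrt{\mu D\Delta}\le CGD\sqrt{(m+1)T}$.

## 4 Handling Adversarial Constraints

Assume that $T$ is known, together with a number $\bar P$ such that some $u\in\mathcal U_T$ has path length at most $\bar P$. Fix $\Lambda\ge1$. For integers $0\le j\le\log_2T$, define the surrogate losses
$$L_t^{(j)}=\tfrac12\big(2^{-j}\Lambda^{-1}f_t+g_t^+\big),$$
which satisfy Assumption 2. We allow one advice sequence $z^{(j)}$ for each level, and these sequences may all coincide. Write $\Delta^{(j)}$ for excess under $L^{(j)}$, and put
$$\Gamma_I=\max_j\Delta_I^{(j)}(z^{(j)}),\qquad\Gamma=\Gamma_{[1,T]}.$$

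The algorithm uses epochs $k\ge0$ as before, with $\Gamma_I$ in place of $\Delta_I(z)$. Each epoch, including the first, is divided into phases $j=0,1,\dots$. Phase $j$ runs a fresh copy of Algorithm 2 with budget $B_k$, losses $L^{(j)}$ and advice $z^{(j)}$. It ends once the violation incurred in the phase reaches $3\beta_k(\bar P)$, where
$$\beta_k(P)=2C_1\min\big\{B_k,\sqrt{\kappa(1+P)B_k}\big\}+4$$
and $C_1$ is the constant of Lemma 4.

**Theorem 2 (Regret and CCV).** *For every $u\in\mathcal U_T$ with $P_T\le\bar P$,*
$$\mathcal R_T(u)\le C\Lambda\Big(\mu D+\sqrt{\kappa\mu(D+P_T)\Gamma}\Big),$$
$$Q_T(x)\le C\Big(\mu D+\sqrt{\kappa\mu(D+\bar P)\Gamma}\Big)\log(2T).$$

For a single black box, $\Gamma$ can be bounded by its performance on the constrained problem. Let $J^\star=\min_{u\in\mathcal U_T}J_T(u)$.

**Corollary 1 (A single black box).** *Suppose that some sequence $\bar v$ satisfies $g_t(\bar v_{t-m}^t)\le-\xi GD$ for all $t$, where $\xi\in(0,1]$. Take $\Lambda=21(m+1)/\xi^2$ and $z^{(j)}=z$. Then Theorem 2 holds with*
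$$\Gamma\le\Lambda^{-1}\big(J_T(z)-J^\star\big)^++Q_T(z).$$

**Discussion.** Consider a controller whose suboptimality and violation are both at most $T^a$. With the other parameters fixed, it yields regret $\mathcal O(T^{a/2})$ and CCV $\mathcal O(T^{a/2}\log T)$. The learner needs to know $\xi$ but not $\bar v$.

**Remark 1 (Delay versus memory).** Suppose that $f_t$ and $g_t$ depend only on $x_{t-m}$. Let $f_t^\star=\min\{f_t:g_t\le0\}$ and replace $f_t$ by $\max\{f_t,f_t^\star\}$. This preserves convexity and the cost of feasible comparators, and it can only increase the learner's cost. No sequence now costs less than $J^\star$. With $\Lambda=1$ we obtain $\Gamma\le\sum_t(f_t(z_{t-m})-f_t^\star)^++Q_T(z)$, without Slater's condition.

Under memory this fails. Take $\mathcal X=[-\frac12,\frac12]$ and $f_t=\sigma_tx_t$ with independent uniform signs. Let $g_1=0$ and $g_t=\frac12|x_t-x_{t-1}|$ for $t\ge2$. The feasible sequences are the constants, including the advice $z=0$. Every learner has expected cost $0$. Its expected regret against the best constant therefore equals $\mathbb E[J_T(z)-J^\star]=\Theta(\sqrt T)$, so it cannot improve on the advice at all.

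## 5 Lower Bounds and Applications

### 5.1 Optimality

**Theorem 3 (Lower bounds).** *Let $q\in\{2,\infty\}$ and $\kappa_q=d^{1-1/q}$. Let $\mathcal X$ be the centered cube of $\ell_q$-diameter $1$, and let $G=1$. Fix integers $m,n,k\ge1$ and $P\ge0$ with $k\mid n$. Put $\Delta=\frac12\kappa_qm(1+P)n$, and let $T\ge m(1+P)(dn+1)$.*

*There is a distribution over instances with $\Delta_T(z)\le\Delta$ and $\Gamma\le\Delta$, each having a comparator $u\in\mathcal U_T$ of path length at most $P$, such that every randomized learner satisfies*
$$\mathbb E\,\mathcal R_T(u)+2(k-1)\,\mathbb E\,Q_T(x)\ge\tfrac12\sqrt k\,A,\qquad A=\sqrt{\kappa_qm(1+P)\Delta}.$$

**Discussion.** For $k=1$ the constraints play no role. Thus, in the range where the square root is its smaller term, Theorem 1 is optimal up to a constant in $\ell_\infty$. In $\ell_2$ it is optimal up to $(\log T)^{1/4}$.

Now suppose a learner guarantees expected regret at most $cA$, where $c\ge1$. Taking $k=\lceil16c^2\rceil$ gives $\mathbb E\,Q_T(x)\ge A/(32c)$. In $\ell_\infty$, the CCV of Theorem 2 with $\Lambda=1$ is therefore optimal up to $\log T$ among learners with optimal regret.

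### 5.2 Forecasts and Control

Split time into blocks of $\ell$ rounds. Suppose that continuous forecasts $\tilde f_t,\tilde g_t$ for each block arrive at its start. They need not be convex. Put $E_f=\sum_t\sup|f_t-\tilde f_t|$, and define $E_g$ likewise.

**Corollary 2 (Optimism without self-prediction).** *On each block, let the advice minimize the forecast cost of the restarted instance, using the forecast of $L^{(j)}$ for $z^{(j)}$. Then Theorems 1 and 2 hold with $\Lambda=1$ and*
$$\Delta\le2E_f+2mGD(\lceil T/\ell\rceil-1),\qquad\Gamma\le E_f+E_g+2mGD(\lceil T/\ell\rceil-1).$$

These errors do not involve the learner's decisions, which removes the cyclic dependency noted in [1]. They also measure function values. A small shift of a constraint boundary therefore counts as a small error, although it can change $\nabla g_t^+$ by a constant.

Next, consider a known system $h_{t+1}=\mathbf Ah_t+\mathbf Ba_t+\omega_t$ with $h_1=0$. Assume that $\mathbf A$ has spectral radius below $1$, that $\|\omega_t\|\le1$, and that inputs satisfy $\|a_t\|\le R$. The costs $c_t(h_t,a_t)$ are convex and uniformly Lipschitz. A disturbance-action policy plays $a_t=\sum_{i=1}^HM_t^{[i]}\omega_{t-i}$, where $\|M_t\|:=\sum_i\|M_t^{[i]}\|_{\rm op}\le R$.

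**Corollary 3 (Improving a black-box controller).** *Suppose a causal controller that can be simulated costs $\Delta$ more than the best input sequence in hindsight. Then there is a causal controller whose regret against every disturbance-action sequence of path length $P_T$ is*
$$\mathcal O\Big(\sqrt{H(1+P_T)(1+\Delta)\log(2T)}\Big).$$
*The hidden constant depends only on $\mathbf A$, $\mathbf B$, $R$ and the Lipschitz constant.*

For suitable $R$ and $H=\mathcal O(\log T)$, fixed disturbance-action policies match the total cost of strongly stable linear controllers up to $\mathcal O(1)$ [4]. The regret against that class is thus $\mathcal O(\sqrt{1+\Delta}\log T)$.

## 6 Conclusions and Limitations

With action advice, the excess cost of the advice takes the place of the horizon in the regret rate. Any method that approaches the clairvoyant optimum therefore yields an optimistic regret bound, whatever predictions it uses internally.

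The method has three limitations. It observes whole functions, and it is computationally heavy: each evaluation of $W_t$ or $\Delta_t$ is an offline convex program, and we analyze exact updates. Theorem 2 needs an upper bound on the path length. Finally, logarithmic gaps remain in the CCV and in the Euclidean regret.

---

# Appendix

Appendix A reviews related work. Appendices B, C and D prove the results of Sections 3, 4 and 5.

## A Discussion of Related Work

### A.1 Memory and Predictions

Dynamic regret of order $\sqrt{(1+P_T)T}$, up to logarithmic factors, is known for memory and for switching costs [8, 9, 10]. Optimistic bounds for separable memory appear in [2, 5]. The reduction of [1] removes separability by aggregating partial gradients into delayed feedback. Its hints are predictions of those aggregates.

### A.2 Advice and Small-Loss Bounds

Black-box advice for convex function chasing is studied in [6], and the combination of competitive and no-regret algorithms in [7]. In a similar spirit, [23] combines a greedy rule whose excess is $\mathcal O(V_T)$, where $V_T$ is the temporal variability, with a no-regret learner. The resulting rate is $\min\{V_T,\sqrt{(1+P_T)T}\}$.

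The closest precedents are static and memoryless. Bhaskara et al. [11] obtain regret of order $\sqrt{B+1}$ from comparison hints that are wrong in $B$ rounds. Russo et al. [12] mix exact best actions into Hedge to cancel its first-order term. Inequality (2) is their cancellation, applied to whole trajectories and inexact advice.

Sakaue [13] proves optimal static small-loss bounds for nonsmooth losses, measured from the per-round minima, using one subgradient per round. Lemma 2 is a counterpart for memory and moving comparators, measured from the clairvoyant trajectory.

### A.3 Techniques

Averaging perturbed minimizers of a work function is the idea behind Sellke's functional Steiner point [14]. The lazy step and its potential follow the work function algorithm [15]. Multiplicative stability of perturbations comes from [16, 17]. Making costs nonnegative by dual variables is the cost rotation of economic model predictive control [18]. The grid over path lengths follows [19], and charging the movement of Hedge to its loss follows [20]. Section 4 uses a phased form of the exponential penalty of [21].

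## B Proofs of Section 3

Throughout this appendix $D=\mu=1$, so $G=1/(m+1)$ and $S_T(u)\le1+P_T$.

### B.1 Proof of Theorem 1

The first three lemmas are proved in Section B.2.

**Lemma 1 (Memory and restarts).** *For every sequence $v$:*

*(a) $|J_T(v)-\sum_tF_t(v_t)|\le S_T(v)$. If $y_t=v_{t-1}$, then $J_T(y)\le\sum_tF_t(v_t)+S_T(v)$.*

*(b) $|J_I(v)-\sum_{t\in I}f_t(v_{t-m}^t)|\le1$. If $I$ is split into intervals $I_1,\dots,I_k$, then*
$$\Big|\Delta_I(v)-\sum_j\Delta_{I_j}(v)\Big|\le2mG(k-1)\le2(k-1).$$

*(c) Appending one round to $I$ increases $\Delta_I(v)$ by at most $1$.*

**Lemma 2 (Base learner).** *For all $t\le T$ and all $u$, Algorithm 1 satisfies*
$$\Delta_t(y)\le(1+\theta)\Delta_t(u)+C_0\kappa(1+P_T)/\theta.$$

**Lemma 3 (Meta-learner).** *For every $t$ and every expert $i$, Algorithm 2 satisfies*
$$\Delta_t(x)\le\Delta_t(x^{(i)})+2+(i+1)/\eta+7\eta\,\Delta_t(z).$$

Put $\psi(B,P)=\min\{B,\sqrt{\kappa(1+P)B}\}$.

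**Lemma 4 (Known budget).** *Whenever $\Delta_t(z)\le B$, Algorithm 2 satisfies $J_t(x)\le J_t(z)+10\sqrt B$ and $J_t(x)-J_t(u)\le C_1\psi(B,P_T)$.*

*Proof.* Lemma 3 gives $J_t(x)\le J_t(x^{(i)})+(i+10)\sqrt B$. Taking $i=0$ proves the first claim and shows that the regret is at most $11B$. This proves the second claim when $B\le4\kappa(1+P_T)$.

Otherwise choose $i\ge1$ with $2^{i-1}\le\sqrt{1+P_T}<2^i$. Then $\theta_i<1$, so expert $i$ exists. By Lemma 2 and (2), its regret is at most
$$\theta_iB+C_0\kappa(1+P_T)/\theta_i\le(2+C_0)\sqrt{\kappa(1+P_T)B}.$$
The claim follows because $i+10\le11\sqrt{1+P_T}$. ∎

*Proof of Theorem 1.* By Lemma 1(c), $\Delta_I(z)\le B_k-2$ throughout epoch $k$. If only epoch $0$ is used, then $x=z$ and $\Delta\le14$. Hence $\mathcal R_T(u)\le\Delta\le4\sqrt\Delta$, and both claims hold.

Otherwise let $K\ge1$ be the last epoch. Epoch $K-1$ was completed. Split $[1,T]$ into this epoch and at most two other intervals. Lemma 1(b) gives
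$$\Delta\ge(B_{K-1}-3)-4\ge B_K/8. \tag{3}$$
By Lemmas 4 and 1(b), epoch $k\ge1$ contributes at most $C_1\psi(B_k,P_T)+2$ to the regret. Epoch $0$ contributes at most $14$. Since $\psi(4B,P)\ge2\psi(B,P)$, the total is at most $C\psi(B_K,P_T)\le8C\psi(\Delta,P_T)$.

In the same way, $J_T(x)-J_T(z)\le\sum_{k=1}^K(10\sqrt{B_k}+2)\le C\sqrt\Delta$. Restoring units proves the theorem. ∎

### B.2 Auxiliary Results and Proofs

#### B.2.1 Proof of Lemma 1

(a) Every entry of $v_{t-m}^t$ and of $y_{t-m}^t$ is within $\sum_{j=0}^m\|v_{t-j}-v_{t-j-1}\|$ of $v_t$. Apply Assumption 2, sum over $t$, and use $(m+1)G=1$.

(b) A restart changes only the first $m$ losses of an interval, each by at most $G$. This proves the first claim. It also shows that $|J_I-\sum_jJ_{I_j}|\le mG(k-1)$ on all sequences. The functions $J_{I_j}$ depend on disjoint variables, so the minimum of their sum is the sum of their minima. The second claim follows.

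(c) The new round increases $J_I(v)$ by at most $\max f_t$ and increases $\min J_I$ by at least $\min f_t$. The difference is at most $G\le1$. ∎

#### B.2.2 Stability of the Perturbation

**Lemma 5.** *Both distributions satisfy $\mathbb Ep=0$ and $\mathbb E\rho\le C\kappa/\theta$. For every vector $a$ with $\|a\|_*\le3$ and every measurable $\phi:\mathcal K\to[0,1]$,*
$$\mathbb E\,\phi(\rho+3,p+a)\le e^\varepsilon\,\mathbb E\,\phi(\rho,p)+\delta.$$
*Here $\delta=0$ for the general distribution and $\delta=1/T$ for the Euclidean one.*

*Proof.* The shift by $(3,a)$ maps $\mathcal K$ into itself. In both cases $p$ is symmetric, and $\varepsilon\ge\theta/4$.

For the general distribution, the shifted density is at most $e^\varepsilon$ times the original. The marginal density of $\rho$ is proportional to $\rho^de^{-\varepsilon\rho/3}$, so $\mathbb E\rho=3(d+1)/\varepsilon$.

For the Euclidean distribution, use the coordinates $(\zeta,p)$ with $\zeta=\rho-\|p\|$. Given $p$, the shift increases $\zeta$ by a number in $[0,6]$. Removing this increase costs a factor of at most $e^{\varepsilon/2}$.

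For the shift in $p$ we use the Gaussian mechanism [22, Theorem A.1]. If $\varepsilon'\in(0,1)$ and $\sigma>\|a\|\sqrt{2\ln(1.25/\delta')}/\varepsilon'$, then every measurable set $E$ satisfies
$$\Pr(p+a\in E)\le e^{\varepsilon'}\Pr(p\in E)+\delta'.$$
Integrating over level sets extends this to $[0,1]$-valued functions. Take $\varepsilon'=\varepsilon/2$ and $\delta'=1/(2T)$, and note that $e^{\varepsilon/2}\delta'\le1/T$. Finally, $\mathbb E\rho\le\sigma\sqrt d+12/\varepsilon$. ∎

#### B.2.3 Proof of Lemma 2

We prove the claim at time $T$. The same argument applies to every prefix.

The function $W_t(\rho,\cdot)$ is concave and $1$-Lipschitz. Wherever it is differentiable, every minimizing trajectory ends at $v_t=-\nabla_pW_t$. Since $(\rho,p)$ has a density, dominated convergence shows that $\Phi_t$ is differentiable. Moreover,
$$s_t=\mathbb E\,v_t\in\mathcal X,\quad\text{where $v$ attains }W_t(\rho+4,p+c_t). \tag{4}$$
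The optimality condition for $c_t$ states that $\langle c-c_t,s_{t-1}-s_t\rangle\le0$ whenever $\|c\|_*\le2$. Hence
$$\langle c_t,s_{t-1}-s_t\rangle=2\|s_t-s_{t-1}\|. \tag{5}$$

**Step 1: A dual certificate.** Let
$$O=\min_v\Big\{\sum_tF_t(v_t)+S_T(v)\Big\}.$$
By Lemma 1(a), $O\ge\min J_T$. Write each movement term as
$$\|v_t-v_{t-1}\|=\max_{\|\nu_{t-1}\|_*\le1}\langle\nu_{t-1},v_t-v_{t-1}\rangle,$$
and set $\nu_T=0$. The minimax theorem gives vectors $\nu_0,\dots,\nu_{T-1}$ in the dual unit ball such that
$$O=\sum_{t=1}^Tb_t,\qquad b_t=\min_{x\in\mathcal X}\{F_t(x)+\langle\nu_{t-1}-\nu_t,x\rangle\}.$$
These vectors depend on the whole instance and are used only in the analysis.

Define $A_t(x)=F_t(x)+\langle\nu_{t-1}-\nu_t,x\rangle-b_t$. This function is convex and takes values in $[0,3]$ on $\mathcal X$. For every $v$ and $t$, summation by parts gives
$$\sum_{r\le t}F_r(v_r)=\sum_{r\le t}\big[A_r(v_r)+b_r-\langle\nu_{r-1},v_r-v_{r-1}\rangle\big]+\langle\nu_t,v_t\rangle. \tag{6}$$

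**Step 2: A monotone work function.** Put $U_t(\rho,p)=W_t(\rho+1,p+\nu_t)-\sum_{r\le t}b_r$, so that $U_0=0$. By (6),
$$U_t(\rho,p)=\min_v\Big\{\sum_{r\le t}\big[A_r(v_r)+N_r(v_r-v_{r-1})\big]+\rho S_t(v)-\langle p,v_t\rangle\Big\},$$
where $N_r(h)=\|h\|-\langle\nu_{r-1},h\rangle\ge0$.

Let $(\rho,p)\in\mathcal K$ and let $v$ be a minimizer. Then
$$0\le A_t(v_t)\le U_t(\rho,p)-U_{t-1}(\rho,p)\le3. \tag{7}$$
For the middle inequality, delete the last step of $v$ and use $\rho\|v_t-v_{t-1}\|\ge\langle p,v_t-v_{t-1}\rangle$. For the last inequality, extend a minimizer for time $t-1$ by repeating its endpoint.

Define
$$Z_t=\mathbb E\,U_t(\rho,p),\qquad\Psi_t(a)=\mathbb E\,U_t(\rho+3,p+a)=\Phi_t(a+\nu_t)-\sum_{r\le t}b_r.$$
Apply Lemma 5 to $(U_t-U_{t-1})/3$. For all $\|a\|_*\le3$,
$$\Psi_t(a)-\Psi_{t-1}(a)\le\gamma_t:=e^\varepsilon(Z_t-Z_{t-1})+3\delta. \tag{8}$$
Note that $\sum_t\gamma_t\le e^\varepsilon Z_T+3$.

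**Step 3: Losses.** Let $a_t=c_t-\nu_t$, so that $\|a_t\|_*\le3$. The trajectory in (4) also attains $U_t(\rho+3,p+a_t)$, and this argument lies in $\mathcal K$. Jensen's inequality, (7) and (8) give
$$A_t(s_t)\le\mathbb E\,A_t(v_t)\le\Psi_t(a_t)-\Psi_{t-1}(a_t)\le\gamma_t. \tag{9}$$

**Step 4: Movement.** Define the potential
$$V_t(x)=\max_{\|a\|_*\le3}\{\Psi_t(a)+\langle a,x\rangle\}.$$
By (8), $V_t\le V_{t-1}+\gamma_t$ pointwise. Since $\Psi_t$ is concave and $\nabla\Psi_t(a_t)=-s_t$, the maximum defining $V_t(s_t)$ is attained at $a_t$. Using (5) and $\|\nu_t\|_*\le1$, we obtain
$$V_t(s_{t-1})\ge V_t(s_t)+\langle a_t,s_{t-1}-s_t\rangle\ge V_t(s_t)+\|s_t-s_{t-1}\|.$$
Therefore
$$\|s_t-s_{t-1}\|\le\gamma_t+V_{t-1}(s_{t-1})-V_t(s_t).$$
We have $V_0(s_0)=0$. We also have $V_T(s_T)\ge\Psi_T(0)\ge Z_T$, because $U_T$ is nondecreasing in $\rho$. Summing over $t$ gives
$$S_T(s)\le(e^\varepsilon-1)Z_T+3. \tag{10}$$

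**Step 5: Final bound.** Apply Lemma 1(a), then (6) with $\nu_T=0$, and then (9) and (10):
$$J_T(y)\le O+\sum_tA_t(s_t)+2S_T(s)\le O+(3e^\varepsilon-2)Z_T+9.$$
By the choice of $\varepsilon$, $3e^\varepsilon-2=1+\theta$.

Now use $u$ as a candidate trajectory in $W_T(\rho+1,p)$. Since $\mathbb Ep=0$, Lemma 1(a) gives
$$Z_T\le J_T(u)-O+(\mathbb E\rho+2)(1+P_T).$$
Combining the two displays yields
$$\Delta_T(y)\le(1+\theta)\Delta_T(u)-\theta(O-\min J_T)+2(\mathbb E\rho+2)(1+P_T)+9.$$
The lemma follows from $O\ge\min J_T$ and $\mathbb E\rho\le C\kappa/\theta$. ∎

#### B.2.4 Proof of Lemma 3

Again it suffices to treat time $T$. Define
$$E_{t,i}=\Delta_t(x^{(i)}),\quad M_{t,i}=\max_{0\le s\le t}E_{s,i},\quad l_t=M_t-M_{t-1},\quad r_t=M_t-E_t.$$
Lemma 1(c) gives $l_{t,i}\in[0,1]$, and Lemma 1(b) gives $r_{t,i}\in[0,2]$.

The weights are those of Hedge with losses $l_t$ and a prior satisfying $\pi_i\ge2^{-i-1}$. Put $Y=\sum_t\langle w_t,l_t\rangle$. Then
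$$\pi_ie^{-\eta M_{T,i}}\le\prod_t\sum_jw_{t,j}e^{-\eta l_{t,j}}\le\exp\big(-(1-e^{-\eta})Y\big).$$
Since $1-e^{-\eta}\ge\eta/(1+\eta)$, it follows that
$$Y\le(1+\eta)\big(E_{T,i}+2+(i+1)/\eta\big). \tag{11}$$

Let $\tau_t=\frac12\|w_{t+1}-w_t\|_1$. We have $w_{t+1,i}\ge w_{t,i}e^{-\eta l_{t,i}}$, so $\sum_t\tau_t\le\eta Y$.

For $0\le j\le m$ with $t-j\ge1$, the point $\bar x_{t-j}$ is within $\tau_{t-j}+\dots+\tau_{t-1}$ of $\sum_iw_{t,i}x^{(i)}_{t-j}$. For $t-j\le0$ both points are zero. Assumption 2 and $mG\le1$ therefore give
$$\Delta_T(\bar x)\le\sum_t\langle w_t,E_t-E_{t-1}\rangle+\sum_t\tau_t.$$
Substitute $E_t=M_t-r_t$ and sum by parts. The first sum equals
$$Y-\langle w_T,r_T\rangle+\sum_{t<T}\langle w_{t+1}-w_t,r_t\rangle\le Y+2\sum_t\tau_t.$$
Hence $\Delta_T(\bar x)\le(1+3\eta)Y$.

By convexity, $\Delta_T(x)\le(\Delta_T(\bar x)+7\eta\Delta_T(z))/(1+7\eta)$. The claim now follows from (11) and $(1+3\eta)(1+\eta)\le1+7\eta$, which holds because $\eta\le1$. ∎

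## C Proofs of Section 4

### C.1 Proof of Theorem 2

Work in units where $D=\mu=1$, and fix $u\in\mathcal U_T$ with $P_T\le\bar P$.

**One phase.** Throughout epoch $k$, Lemma 1(c) gives $\Gamma_I\le B_k-2$. The elapsed part $I'$ of the current phase $j$ is a suffix of $I$. Lemma 1(b) thus gives $\Delta^{(j)}_{I'}(z^{(j)})\le B_k$, and Lemma 4 applies.

Let $R_j$ and $q_j$ be the regret and violation actually incurred in this phase. Passing from restarted to actual losses adds at most $2$ to the surrogate regret. Multiplying by $2^{j+1}\Lambda$ and using the feasibility of $u$, we get
$$R_j+2^j\Lambda q_j\le2^j\Lambda\,\beta_k(P_T). \tag{12}$$
If the phase reaches its violation threshold, then
$$R_j\le-2^{j+1}\Lambda\,\beta_k(\bar P). \tag{13}$$
Since $R_j\ge-T$, this forces $j+1\le\log_2T$. So the next level always exists, and an epoch has at most $1+\log_2T$ phases.

**One epoch.** If the epoch has one phase, its regret is at most $\Lambda\beta_k(P_T)$ by (12). Otherwise let $n\ge1$ be its last phase. Then (12) and (13) give $R_n+R_{n-1}\le0$, and all earlier phases have negative regret. The bound $\Lambda\beta_k(P_T)$ therefore holds in both cases.

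A single round has violation at most $1$, because $g_t(u_{t-m}^t)\le0$. The violation of the epoch is thus at most $(3\beta_k(\bar P)+1)(1+\log_2T)$.

**All epochs.** Let $K$ be the last epoch. The geometric growth of $\psi(B_k,P)$ gives $\sum_{k\le K}\beta_k(P)\le C\psi(B_K,P)$.

If $K=0$, then $\psi(B_K,P)\le16$. Otherwise apply the argument for (3) to the level that ended epoch $K-1$. This gives $B_K\le8\Gamma$. In either case,
$$\sum_{k\le K}\beta_k(P)\le C\big(1+\sqrt{\kappa(1+P)\Gamma}\big).$$
Take $P=P_T$ for the regret and $P=\bar P$ for the violation, and restore units. ∎

### C.2 Proof of Corollary 1

We first show that the penalty is exact:
$$J_T(v)+\Lambda Q_T(v)\ge J^\star\quad\text{for every }v. \tag{14}$$
Dividing all functions by $GD$ does not affect this claim, so assume $GD=1$.

Put $e_t=g_t^+(v_{t-m}^t)$ and $\chi=(1+\xi/2)^{-1/(m+1)}$. For every integer $t$, define
$$\alpha_t=\min\Big\{1,\ \frac2\xi\max_{1\le r\le T}e_r\chi^{|t-r|}\Big\},\qquad v'_t=(1-\alpha_t)v_t+\alpha_t\bar v_t.$$
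For $0\le j\le m$ we have $\chi^j\alpha_t\le\alpha_{t-j}\le\chi^{-j}\alpha_t$, and hence $|\alpha_{t-j}-\alpha_t|\le\xi\alpha_t/2$.

Compare the window of $v'$ with the mixture that uses the weight $\alpha_t$ in every entry. Assumption 2 gives
$$g_t\big((v')_{t-m}^t\big)\le(1-\alpha_t)e_t-\xi\alpha_t+\xi\alpha_t/2\le0.$$
The last inequality holds because either $\alpha_t=1$ or $\alpha_t\ge2e_t/\xi$. So $v'$ is feasible.

Since $\ln(1/\chi)\ge\xi/(3(m+1))$, we have
$$\frac{1+\chi}{1-\chi}\le1+\frac2{\ln(1/\chi)}\le\frac{7(m+1)}\xi.$$
Consequently,
$$J_T(v')-J_T(v)\le\frac32\sum_{t=1}^T\alpha_t\le\frac3\xi\cdot\frac{1+\chi}{1-\chi}\,Q_T(v)\le\Lambda Q_T(v),$$
which proves (14).

For every level $j$, (14) now yields
$$2\Delta_T^{(j)}(z)=\max_v\Big\{\frac{J_T(z)-J_T(v)}{2^j\Lambda}+Q_T(z)-Q_T(v)\Big\}\le\frac{(J_T(z)-J^\star)^+}\Lambda+Q_T(z).$$
This proves the corollary. ∎

## D Proofs of Section 5

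### D.1 Proof of Theorem 3

Write $\mathcal X=[-b,b]^d$ with $b=\frac12d^{-1/q}$, so that $\kappa_q=2bd$. All advice is identically zero.

**The instance.** There are $1+P$ segments. Each begins with $m$ rounds in which $f_t=g_t=0$. For each coordinate $i$, the segment then contains $n/k$ blocks of $km$ rounds. Each block has an independent uniform sign $\sigma$, and in its rounds
$$f_t=\sigma\,x_{t-m}[i],\qquad g_t=\tfrac12\|x_t-x_{t-m}\|_q.$$
All functions vanish after the last segment. Assumption 2 holds with $G=1$.

The blocks contain $(1+P)dnm$ rounds in total, and $|f_t|\le b$. The advice has zero loss and zero violation. Hence $\Delta_T(z)$ and $\Gamma$ are at most $b(1+P)dnm=\Delta$.

**The comparator.** Let $u$ be constant on each segment, and keep its last value afterwards. Set $u[i]=\pm b$, with sign opposite to the sum of that segment's signs for coordinate $i$. This sequence is feasible and has path length at most $P$.

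By Khintchine's inequality, a sum of $N$ independent uniform signs has expected absolute value at least $\sqrt{N/2}$. Therefore
$$\mathbb E\,J_T(u)\le-(1+P)\,d\,b\,km\sqrt{n/(2k)}=-\tfrac12\sqrt k\,A.$$

**The learner.** Consider a block $(\tau,\tau+km]$. For $t$ in the block, let $t'\in(\tau-m,\tau]$ satisfy $t'\equiv t\pmod m$. The decision $x_{t'}$ is independent of the block's sign, so $\mathbb E\,\sigma x_{t'}[i]=0$.

In the first $m$ rounds of the block, $t-m=t'$. In every later round, the triangle inequality bounds $|x_{t-m}[i]-x_{t'}[i]|$ by twice the violation incurred in the block's rounds congruent to $t$. Each residue class contains $k-1$ such later rounds. Summing over classes and blocks gives
$$\mathbb E\,J_T(x)\ge-2(k-1)\,\mathbb E\,Q_T(x).$$
Subtracting the bound for $u$ completes the proof. ∎

### D.2 Proof of Corollary 2

On a block $I$, the advice minimizes a function that is uniformly within $\sum_{t\in I}\sup|f_t-\tilde f_t|$ of $J_I$. So $\Delta_I(z)$ is at most twice this sum. Summing over blocks with Lemma 1(b) gives the bound on $\Delta$.

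The forecast of $L_t^{(j)}$ has error at most $\frac12(\sup|f_t-\tilde f_t|+\sup|g_t-\tilde g_t|)$. The same argument at each level gives the bound on $\Gamma$. ∎

### D.3 Proof of Corollary 3

Past disturbances can be recovered from the observed states. We can therefore simulate the given controller on its own trajectory and obtain its input $a_t^z$ before acting. Set $\omega_t=0$ and $a_t^z=0$ for $t\le0$.

Take
$$\mathcal X=\{(M,\alpha):0\le\alpha\le1,\ \|M\|\le(1-\alpha)R\}$$
with the norm $\|M\|+R|\alpha|$. This set has dimension $\mathcal O(H)$ and diameter at most $2R$. A decision $x=(M,\alpha)$ produces the input
$$\pi_t(x)=\sum_iM^{[i]}\omega_{t-i}+\alpha a_t^z.$$
The map $\pi_t$ is linear and $1$-Lipschitz, and its values on $\mathcal X$ have norm at most $R$. Define
$$f_t(x_{t-m}^t)=c_t\Big(\sum_{j=1}^{t-1}\mathbf A^{j-1}\omega_{t-j}+\sum_{j=1}^m\mathbf A^{j-1}\mathbf B\,\pi_{t-j}(x_{t-j}),\ \pi_t(x_t)\Big).$$

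The norms $\|\mathbf A^j\|$ decay geometrically. Assumption 2 therefore holds with $G=\mathcal O(1)$. For a suitable $m=\mathcal O(\log(2T))$, the function $J_T$ is within $\mathcal O(1)$ of the true control cost on every sequence.

The constant advice $z_t=(0,1)$ reproduces the given controller. Every sequence in $\mathcal X$ produces admissible inputs, so $\Delta_T(z)\le\Delta+\mathcal O(1)$. Theorem 1, applied with $u_t=(M_t,0)$, gives the claim. ∎
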